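# Private Personalization from Few Users: The Cost of Privacy Comes from the Sparse Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In the low rank plus sparse (LRS) model of personalization, each user's parameter in $\mathbb R^d$ is a vector from a shared $r$-dimensional subspace plus a personal $k$-sparse vector. Each user has $m$ samples. We ask how many users are needed to publish a differentially private shared model from which a new user can recover their own parameter. The existing guarantee needs about $(rd)^{3/2}/\varepsilon$ users, and its error bound stays positive even for noiseless labels.

For noiseless labels, $m\ge\widetilde O(rk)$ and constant $\varepsilon$, we show that the answer is $\widetilde\Theta(dr/m+r\sqrt k)$ and that recovery is exact. The first term is needed even without privacy. The cost of privacy is the second term. It has no polynomial dependence on $d$, and it is caused by the sparse vectors, although they are never published. The upper bound needs no incoherence, row sparsity, task diversity or initialization. Under task diversity, we also give a polynomial-time algorithm that tolerates small label noise and loses a factor $\sqrt r$ in the privacy term.

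## 1 Introduction

A recommendation system has too little data about any one user to fit a separate model, so it pools data across users. Pal et al. (2022) proposed the LRS framework for this purpose. User $i$ has parameter $\theta_i=Uw_i+b_i$, where $U\in\mathbb R^{d\times r}$ is shared, $w_i\in\mathbb R^r$, and $b_i$ is $k$-sparse. They protect users in the *billboard model*: a server publishes a differentially private shared model, and each user fits the personal parameters locally.

Their algorithm adds noise to every update of $U$. It needs $\widetilde\Omega((rd)^{3/2}/\varepsilon)$ users, and its privacy error scales with the signal. The usual explanation is that the $dr$ published numbers are expensive, while the personal parameters stay on the device and are free.

We show that for high-accuracy personalization these roles are reversed.

**Theorem (Informal).** *Suppose each user has $m$ noiseless samples, with $\widetilde O(rk)\le m\le d/20$, and that $\varepsilon$ or $r$ is a constant. Then*
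$$t=\widetilde\Theta\Big(\frac{dr}{m}+\frac{r\sqrt k}{\varepsilon}\Big)$$
*users are necessary and sufficient for an $(\varepsilon,\delta)$-private billboard from which a new user recovers their parameter exactly with probability $0.99$.*

Two cases illustrate the result for constant $r$ and $\varepsilon$.

- If $m\le d/\sqrt k$, privacy costs no accuracy and only logarithmic factors in users. For $k=\sqrt d$ and $m=\widetilde O(k)$, we need $\widetilde O(\sqrt d)$ users in place of $d^{3/2}$.
- If $m=d/20$, then $\widetilde O(1)$ users suffice without privacy, or without sparse components. With both, $\Omega(\sqrt k)$ users are necessary.

The term $\sqrt k$ arises because the split into shared and personal parts need not be unique. When users disagree about a coordinate, the billboard has to take a position on it, and that position says something about who is in the data. Each user can take part in $k$ such disagreements.

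### 1.1 Other Related Work

**Comparison with private personalization.** Jain et al. (2021) and Snedeker et al. (2025) study the case $k=0$. Their regression bounds need $t$ of order at least $d/\varepsilon$ to be informative. Pal et al. (2022) add the sparse components, assuming incoherence, row sparsity and a good initialization. Chen and Zhu (2026) study a private low rank plus sparse model for time series under an identifiability condition. These results are useful at constant noise level, whereas ours concern low noise. Aliakbarpour et al. (2024) separate several privacy models for personalization on other problems.

**Comparison with private subspace estimation.** A subspace that contains almost all the data can be released at a dimension-free cost (Singhal and Steinke, 2021; Ashtiani and Liaw, 2022). Tsfadia (2024) treats the approximate case under a spectral gap, and Kaplan et al. (2025) give private algorithms for linear spans. Kumar et al. (2026) avoid the dimension when the leading eigenvector is sparse. In our problem the shared part is dense, the vectors $\theta_i$ can span $\mathbb R^d$, and no user's data determine their own vector.

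**Ideas taken from earlier work.** The upper bounds use:

- hashing and medians, as in CountSketch (Charikar et al., 2002);
- propose-test-release (Dwork and Lei, 2009) and agreement among batches (Nissim et al., 2007);
- the large margin mechanism (Chaudhuri et al., 2014);
- the random cluster measure (Fortuin and Kasteleyn, 1972);
- filtering (Diakonikolas et al., 2016);
- Tyler's estimator and its geodesic convexity (Tyler, 1987; Wiesel, 2012);
- the privacy of Gaussian samples (Blocki et al., 2012; Alabi et al., 2023).

The lower bound uses fingerprinting (Tardos, 2008; Bun et al., 2014) with the padding idea of Peter et al. (2024). Its additional step is to extract a codeword from an arbitrary billboard.

### 1.2 Preliminaries: Private Personalization

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

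**Definition 1** (Dwork et al., 2006)**.** An algorithm is *$(\varepsilon,\delta)$-private* if its outputs are $(\varepsilon,\delta)$-close on any two data sets that differ in the data of one user.

A *billboard scheme* has two parts. A private algorithm maps the data of $t$ users to a public object. A decoder maps that object and the $m$ samples of a new user to an estimate $\hat\theta$. Privacy must hold for all data sets, including those that violate the model. Throughout, $\varepsilon\le1$ and $\delta\le1/2$.

## 2 Private Linear LRS with Noiseless Data

### 2.1 Problem Statement and Algorithm

**Notations.** For $I\subseteq[d]$, $\theta_I$ and $U_I$ are restrictions to the rows in $I$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,c$ denote absolute constants. The notation $\widetilde O$ hides a fixed polynomial in $\log(dt/\varepsilon\delta)$, and in Section 3 also in $\log(1/\sigma)$. We assume $1\le r,k,m\le d$.

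An *LRS population* consists of a matrix $U\in\mathbb R^{d\times r}$ and an arbitrary joint law of $w\in\mathbb R^r$ and a $k$-sparse $b\in\mathbb R^d$. Users are drawn independently from it. User $i$ has $\theta_i=Uw_i+b_i$ and holds
$$X_i\in\mathbb R^{m\times d}\text{ with independent }N(0,1)\text{ entries},\qquad y_i\sim N(X_i\theta_i,\sigma^2I).$$
The excess risk of a new user with parameter $\theta$ is $\|\hat\theta-\theta\|^2$.

All our algorithms follow one template. Call a user *clean* for $I\subseteq[d]$ if their sparse vector vanishes on $I$, and *dirty* otherwise.

**Algorithm 1 (Bucketed spans).**

1. Draw $N=\widetilde O(k)$ independent *buckets* $I_a\subseteq[d]$. Each contains every coordinate independently with probability $p=\Theta(1/k)$.
2. For each bucket, privately release a subspace $V_a\subseteq\mathbb R^{I_a}$ of dimension $\widetilde O(r)$.
3. A new user finds a vector that fits their samples and lies in $V_a$ on a family of buckets covering all but $O(k)$ coordinates.

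Most users are clean for a typical bucket, and their restrictions to it lie in a subspace of dimension at most $r$. Composition over the $N$ buckets produces the factor $\sqrt k$.

**Technical Challenges.** The server does not see the vectors $\theta_i$, and it takes about $dr/m$ users to solve for them. Letting disjoint batches vote on each $V_a$ would therefore multiply $dr/m$ by $\sqrt k$. To add the two terms instead, all buckets must share the same users. The difficulty is that one user can decide whether a whole group of other users can be solved for.

Appendix A handles this by maximizing a score over all explanations of the data, which loses a factor $r$. Appendix B removes that factor by drawing the set of users to be solved for from a random cluster measure.

### 2.2 Theoretical Guarantees and Analysis

**Theorem 1.** *Let $\sigma=0$ and $m\ge\widetilde O(rk)$. Suppose that*
$$t\ge\widetilde O\Big(\frac{dr}{m}+\frac{r^2\sqrt k}{\varepsilon}\Big)\qquad\text{or}\qquad t\ge\widetilde O\Big(\frac1\varepsilon\Big(\frac{dr}{m}+r\sqrt k\Big)\Big).$$
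*Then there is an $(\varepsilon,\delta)$-private billboard scheme such that, for every LRS population, a new user obtains $\hat\theta=\theta$ with probability at least $0.99$.*

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $\sigma\ge0$, $m\le d/20$, $k\ge2\log(1000r)$ and $\delta\le\varepsilon/\sqrt k$. Suppose an $(\varepsilon,\delta)$-private billboard scheme achieves $\|\hat\theta-\theta\|\le c_0$ with probability $0.99$ for every LRS population with $\|\theta\|\le1$. Then*
$$t\ge\max\Big\{\frac{dr}{10m},\ \frac{r\sqrt k}{20\varepsilon}\Big\}.$$

**Remark 1 (Scope of the upper bound).** The proof of Theorem 1 uses only that the covariates have a density given the parameters. They may be ill conditioned and differ between users. Without privacy, Appendix A works with $t=\widetilde O(dr/m)$ by taking the highest score.

**Remark 2 (Scope of the lower bound).** The bound $r\sqrt k/\varepsilon$ holds even if the server is given every $\theta_i$. The billboard may have any format. The hard populations satisfy Assumption 1 below with $\mu=1$. They do not satisfy the row sparsity condition of Pal et al.

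## 3 Private Linear LRS: Noise and Polynomial Time

Theorem 1 relies on exhaustive search and exact arithmetic. Under a task diversity condition, neither is needed for a dimension-free privacy term.

**Assumption 1.** $\mathbb E[ww^\top]=I_r$, and almost surely $\|w\|^2\le\mu r$ and $\|\theta\|\le1$.

Since $U$ is arbitrary, the first condition is a choice of basis. It does not restrict the condition number.

The new primitive takes points $x_1,\dots,x_n$ and a weight $\gamma>0$, and computes
$$M=\arg\min_{M\succ0}\ \gamma\sum_{i=1}^n\log\big(1+x_i^\top M^{-1}x_i\big)+\tfrac12\|\log M\|_F^2. \tag{1}$$
It releases the span of $\widetilde O(r)$ samples from $N(0,M)$. It needs no spectral gap and tolerates arbitrary outliers. We use it in Step 2 of Algorithm 1.

**Theorem 3.** *Let the noise level be at most a given $\sigma\in(0,1]$. Suppose*
$$m\ge\widetilde O(\mu^2r^2k),\qquad t\ge\widetilde O\Big(\frac1\varepsilon\Big(\frac{\mu dr}{m}+r^{3/2}\sqrt k\Big)\Big).$$
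*There is an $(\varepsilon,\delta)$-private billboard scheme, with polynomial-time server and decoder, such that under Assumption 1, with probability at least $0.99$,*
$$\|\hat\theta-\theta\|^2\le\widetilde O(\sigma^2\,d\,r^3k).$$

For noiseless labels we may choose $\sigma$ freely, so any accuracy is reached at polylogarithmic cost. For constant $\mu,r,\varepsilon$, the number of users is optimal up to logarithms by Theorem 2.

## 4 Conclusion and Future Work

We determined the number of users needed for exact private personalization in the LRS model, up to logarithms, whenever $\varepsilon$ or $r$ is constant. Up to logarithms, the dimension enters only through the term that is needed without privacy. The sparse components contribute $r\sqrt k/\varepsilon$.

**Limitations.** A gap remains when $r$ and $1/\varepsilon$ are both large. Our algorithms use at least $rk$ samples per user, and we do not know whether $r+k$ suffices with so few users. Theorem 3 amplifies the noise by a factor polynomial in $d$, so it is informative only at high signal-to-noise ratio. We do not determine the optimal error at every noise level.

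## A Warm-Up: The First Bound of Theorem 1

Fix $\alpha=10^{-4}$, $p=\alpha^2/(16k)$ and $N=\lceil Cp^{-1}\log(d/\alpha)\rceil$. Standard privacy facts are collected in Appendix E.

### A.1 From Buckets to a New User

**Lemma 1.** *Let $(I_a,V_a)$, $a\le N$, be i.i.d., where $I_a$ contains each coordinate independently with some probability $p\le1/2$. Suppose each pair is "good" with probability at least $0.9$. If $N\ge Cp^{-1}\log(d/\beta)$, then with probability $1-\beta$, all but $2/p$ coordinates lie in more good buckets than bad ones.*

*Proof.* Let $\chi$ indicate that a pair $(I,V)$ is bad. The variables $(\mathbf 1[l\in I]-p)/\sqrt{p(1-p)}$ are orthonormal. Bessel's inequality gives
$$p\sum_l\big(\mathbb E[\chi\mid l\in I]-\mathbb E\chi\big)^2\le\mathbb E\chi^2\le0.1 .$$
So at most $2/p$ coordinates have $\mathbb E[\chi\mid l\in I]>1/3$. Every other coordinate lies, in expectation, in at least $2Np/3$ good buckets and at most $Np/3$ bad ones. Apply Chernoff's inequality and a union bound. ∎

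Call $\mathcal T\subseteq[t]$ *representative* if, for every subspace $W\subseteq\mathbb R^r$ with $\Pr(w\notin W)>\alpha$, at least $\alpha t/4$ users of $\mathcal T$ have $w_i\notin W$. Subspaces cut out at most $(t+1)^r$ subsets of $t$ points. By the Vapnik–Chervonenkis inequality, both $[t]$ and a uniformly random subset of $[t]$ are representative except with probability
$$C(t+1)^re^{-c\alpha^2t}. \tag{2}$$

**Lemma 2.** *Suppose the released pairs are i.i.d. given the data and any preprocessing, and the buckets are independent of both. Let $D$ be the number of dirty training users for a bucket $I$. Suppose that with probability $1-5\alpha$, its subspace $V$ has dimension at most $R$ and contains $(\theta_i)_I$ for all but $\alpha t/8+D$ users of a representative set. If $\sigma=0$ and $m>NR+2/p$, a new user recovers $\theta$ with probability $0.99$.*

*Proof.* Since $\mathbb ED\le tkp$, we have $D<\alpha t/16$ except with probability $\alpha$. Put $W=\{w:U_Iw\in V\}$. A user with $w_i\notin W$ is dirty or has $(\theta_i)_I\notin V$. The representative set has at most $\alpha t/8+2D<\alpha t/4$ such users. Hence $\Pr(w\notin W)\le\alpha$.

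Call the pair good if $\dim V\le R$ and $\theta_I\in V$. It is bad with total probability at most $5\alpha+\alpha+\alpha+kp\le8\alpha$. Condition on the data, the preprocessing and $\theta$. By Markov's inequality, the conditional probability of a bad pair is at most $0.1$, except with probability $80\alpha$.

By Lemma 1, except with further probability $\alpha$, $\theta$ lies in a subspace
$$\{v:\ v_{I_a}\in V_a\text{ for all }a\in\mathcal G\},$$
where the buckets in $\mathcal G$ have $\dim V_a\le R$ and cover all but $2/p$ coordinates. The billboard determines finitely many such subspaces, each of dimension at most $NR+2/p<m$. Almost surely, the new user's design is injective on the span of $\theta$ with any one of them. So $\theta$ is the only vector in their union that fits the labels. ∎

### A.2 False Explanations Are Expensive

An *explanation* of a set $A$ of users consists of a subspace $U'$ and vectors $\theta_i'=u_i'+b_i'$, $i\in A$, with $u'_i\in U'$, $b_i'$ $k$-sparse and $X_i\theta_i'=y_i$. Its *rank* is $\dim U'$. Its *false set* is $F=\{i\in A:\theta_i'\ne\theta_i\}$.

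**Lemma 3.** *Let $\sigma=0$ and $m\ge6rk$. Almost surely, every explanation of rank at most $r$ has the following property. Deleting $F$ leaves an explanation whose rank is smaller by some $j\ge0$ with $|F|\le2dj/m$.*

*Proof.* Assume $F\neq\emptyset$. Let $U_0$ be the span of the $u_i'$ with $i\in A\setminus F$, and let $j=\dim U'-\dim U_0$. Condition on the true parameters, and fix the finitely many choices of index sets and supports.

The space $U_0$ is spanned by at most $r$ vectors $\theta_i-b_i'$, so it is described by $kr$ real parameters. Extending it to $U'$ takes $dj$ more, and each false user takes $r+k$. Thus $(\theta_i'-\theta_i)_{i\in F}$ lies in a semialgebraic subset of $(\mathbb R^d\setminus\{0\})^F$ that does not depend on the designs. Its dimension is at most
$$P=kr+dj+(r+k)|F|\le dj+m|F|/2 .$$
For each point of this set, the equations $X_i(\theta_i'-\theta_i)=0$ impose $m|F|$ independent linear conditions on the designs. If $P<m|F|$, the designs that satisfy them for some point form a null set. So almost surely $m|F|\le P$, which gives $|F|\le2dj/m$. ∎

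### A.3 Algorithm and Analysis

Put $\lambda=\lfloor\alpha t/(24r)\rfloor$, $R=\lfloor t/\lambda\rfloor+1=O(r)$ and $J=(t+1)^R$. For a bucket $I$, give each subspace $V\subseteq\mathbb R^I$ the score
$$Q(V)=\max\Big[\#\{i\in A:(\theta_i')_I\in V\}-\lambda\dim U'\Big]-\lambda\dim V .$$
The maximum is over all sets $A$ and their explanations of rank at most $r$. Select $V$ by Lemma 10, with $\varepsilon_0=c\varepsilon/\sqrt{N\log(2/\delta)}$ and $\delta_0=c\alpha\delta/N$.

**Privacy.** Deleting one user from an explanation changes the count by at most one. So $Q$ has sensitivity one on all data sets. The first bound on $t$ gives $\lambda\ge C\log(J/\delta_0)/\varepsilon_0$. Lemma 10 and composition yield $(\varepsilon,\delta)$-privacy.

**Accuracy.** The bound on $t$ also gives $\lambda\ge2d/m$. By Lemma 3, deleting the false set never lowers the bracket in $Q$. So the maximum is attained by an explanation with no false users.

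Suppose $Q(V)>\max Q-\lambda$. Then $V$ is spanned by the true vectors that it counts, since otherwise their span would score at least $\lambda$ more. Also $\dim V\le R$, because $\max Q\ge0$. There are at most $J$ such subspaces. By Lemma 10, the algorithm returns one of them except with probability $2\delta_0$.

The column space of $U_I$ has score at least $t-D-2\lambda r$. Hence the returned subspace misses at most $D+\lambda(2r+1)\le D+\alpha t/8$ true vectors. Lemma 2, with $\mathcal T=[t]$ and (2), proves the first bound of Theorem 1. ∎

## B Alg. and Proof of Theorem 1 (Optimal Dependence on the Rank)

By subsampling (Lemma 9), it suffices to give a $(C,C\delta)$-private scheme for $t=\widetilde O(dr/m+r\sqrt k)$ users. It also suffices to compare data sets that differ by adding one user. Put $s=\lceil C\log(1/\alpha\delta)\rceil$.

Let $\varrho$ be a monotone function from sets of users to $\{0,1,\dots,\infty\}$. Assume $\varrho(\emptyset)=0$ and that $\varrho(S)$ depends only on the data of $S$. For $z\le1\le q$, the *random cluster measure* draws $S$ with probability proportional to $z^{|S|}q^{-\varrho(S)}$.

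**Lemma 4.** *Let $S_0$ and $S_1$ be drawn before and after adding user $i$. The probabilities of $S_0$ and $S_1\setminus\{i\}$ agree pointwise within a factor $1+z$. Moreover, $\Pr[\varrho(S_1)\ne\varrho(S_1\setminus\{i\})]\le z/q$.*

*Proof.* The weight of the event $S_1\setminus\{i\}=A$ is the weight of $A$ times $1+zq^{\varrho(A)-\varrho(A\cup\{i\})}$. This factor lies in $[1,1+z]$. Its second term is at most $z/q$ whenever $\varrho$ increases. ∎

Let $\operatorname{rk}(S)$ be the least rank of an explanation of $S$, or $\infty$ if there is none. Define the margin
$$g(S)=\min\big[\,|T|+(s-\Delta)_+\big].$$
The minimum is over $T\subseteq S$ and over pairs of explanations of $S\setminus T$ with rank at most $\operatorname{rk}(S)$. Here $\Delta$ is the number of users to whom the two explanations assign different vectors.

**Algorithm 2.**

1. Draw $S$ from the random cluster measure with $\varrho=\operatorname{rk}$, $z=1$ and $q=2(t+1)^{s+2d/m}/(\alpha\delta)$.
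2. If $g(S)+\mathrm{Lap}(1)<s/2$, stop. Otherwise choose an explanation $(\theta'_i)_{i\in S}$ of least rank.
3. For each bucket $I$, draw $S'\subseteq S$ from a second random cluster measure. Its function $\varrho$ is the linear rank of the vectors $(\theta_i')_I$, $i\in S'$. Its parameters are $q'=N/\delta$ and $z'=Cr\log(tq')/(\alpha t)$. Release the span of these vectors.

**Privacy of Step 3.** A span changes only if its rank does. By Lemma 4, each release is $(z',2z'/q')$-close under adding one vector. The bound on $t$ gives $sz'\sqrt{N\log(2/\delta)}\le c$. By Lemma 9, all releases together are $(1,2\delta)$-close on lists that differ by $2s$ additions and removals.

**Privacy of Steps 1 and 2.** Fix $S$ and $S^+=S\cup\{i\}$ with the same rank. Then $|g(S)-g(S^+)|\le1$. Indeed, a witness for $S$ becomes one for $S^+$ by putting $i$ in $T$. A witness for $S^+$ becomes one for $S$ by deleting $i$, which lowers $\Delta$ by at most one.

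Suppose $g(S)\ge1$. The explanations chosen for $S$ and $S^+$ both restrict to explanations of $S$ with rank at most $\operatorname{rk}(S)$. So they differ on fewer than $s$ users of $S$. By Lemma 11, Steps 2 and 3 have $(2,C\delta)$-close outputs on $S$ and $S^+$.

By Lemma 4, the ranks differ with probability at most $1/q\le\delta$, and the law of the remaining set changes by a factor of at most two. So Algorithm 2 is $(C,C\delta)$-private on all inputs.

**Steps 1 and 2 return true vectors.** On data from the model, $\operatorname{rk}(S)\le r$ for every $S$. Call $S$ *bad* if, for some $|T|<s$, the set $S\setminus T$ has an explanation of rank at most $\operatorname{rk}(S)$ with a nonempty false set $F$.

By Lemma 3, a bad $S$ has some $j\ge1$ with
$$\operatorname{rk}(S\setminus(T\cup F))\le\operatorname{rk}(S)-j,\qquad|T\cup F|\le j(s+2d/m).$$
Deleting $T\cup F$ multiplies the weight by at least $q^j$. For a given $j$, each resulting set arises from at most $(t+1)^{j(s+2d/m)}$ sets $S$. Therefore
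$$\Pr(S\text{ is bad})\le\sum_{j\ge1}(\alpha\delta/2)^j\le\alpha .$$
If $S$ is not bad, then $g(S)=s$ and the chosen vectors are the true ones. The test then passes except with probability $\alpha$.

**The set $S$ is representative.** All weights in Step 1 lie in $[q^{-r},1]$. So the law of $S$ has density at most $q^r$ relative to the uniform law on subsets. Since $r\log q=\widetilde O(dr/m)$, the product of $q^r$ and (2) is at most $\alpha$.

**Step 3 covers most clean users.** Let $O$ be the set of clean users of $S$ whose vectors lie outside the span released for $S'$. It is disjoint from $S'$. Adding any subset of $O$ to $S'$ raises the rank by at most $r$. So these extensions have total weight at least $q'^{-r}(1+z')^{|O|}$ times the weight of $S'$.

An extension and the set $O$ together determine $S'$. The set $O$ is determined by at most $r$ clean vectors that span the clean vectors not in $O$. So there are at most $(t+1)^r$ choices for it. It follows that
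$$\Pr(|O|\ge\alpha t/8)\le\big((t+1)q'\big)^r(1+z')^{-\alpha t/8}\le\alpha .$$
Finally, the normalizing constant is at least one, so $\Pr(\dim V\ge R)\le q'^{-R}e^{z't}\le\alpha$ for $R=\widetilde O(r)$.

The five failure probabilities total $5\alpha$. Lemma 2 completes the proof of Theorem 1. ∎

## C Proof of Theorem 2 (Lower Bound)

**Lemma 5.** *Let $d/10\le n\le d$, and let $a$ be uniform on $[-d^{-1/2},d^{-1/2}]^n$. Suppose an estimator sees $a$ only through at most $n/2$ linear measurements chosen independently of $a$. If $c_0$ is a small enough constant, then $\Pr(\|\hat a-a\|\le c_0)\le8^{-d}$.*

*Proof.* The density of $a$ is at most $C^n$ times that of $N(0,I_n/d)$. Under the Gaussian law, the projection of $a$ onto an $\lceil n/2\rceil$-dimensional subspace of the kernel is independent of the observations. It lies in a given ball of radius $c_0$ with probability at most $(Cc_0)^{n/2}$. Now choose $c_0$ small. ∎

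**The hard population.** For each cluster $j\in[r]$ and coordinate $l\in[d]$, draw independently:

- two candidate values $a_{jl}^{+},a_{jl}^{-}$, uniform on $[-d^{-1/2},d^{-1/2}]$;
- a mean $\omega_{jl}$. With probability $1-\rho$ it is uniform on $\{-1,1\}$, and we call $(j,l)$ *settled*. Otherwise it has density $1/(\pi\sqrt{1-\omega^2})$ on $(-1,1)$, and we call $(j,l)$ *disputed*.

A user picks a uniform cluster $j$ and independent signs $x_l$ with means $\omega_{jl}$. Their parameter is $a_j^x=(a_{jl}^{x_l})_{l\le d}$.

If each cluster has at most $k$ disputed coordinates, this is an LRS population. It has $w=\sqrt r\,e_j$, and column $j$ of $U$ is $a_j^{\operatorname{sign}\omega_j}/\sqrt r$. It satisfies Assumption 1 with $\mu=1$.

**The term $dr/m$.** Take $\rho=0$ and suppose $t<dr/(10m)$. With probability at least $1/2$, the new user's cluster has at most $d/(5m)$ training users. Its vector is then seen through at most $d/5+m\le d/4$ measurements. Lemma 5 contradicts the assumed success probability.

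**The term $r\sqrt k/\varepsilon$.** Take $\rho=k/(4d)$. By Chernoff's inequality, some cluster has more than $k$ disputed coordinates with probability at most $re^{-k/2}\le0.001$. So the scheme fails with total probability at most $0.011$.

*Step 1: extracting signs from the billboard.* For a billboard $\mathcal B$, let $\mathcal S(\mathcal B)$ be the set of parameters that the decoder recovers to within $c_0$ with probability at least $1/2$. By Markov's inequality, the new user's parameter lies in $\mathcal S(\mathcal B)$ with probability at least $0.978$.

Let $f_j\in\{-1,1\}^d$ be the first $x$ with $a_j^x\in\mathcal S(\mathcal B)$, or the all-ones vector if there is none. Note that $f_j$ depends only on $\mathcal B$ and the candidate values.

Condition on $\omega$. Fix an $x$ that disagrees with $\omega_j$ on at least $d/10$ settled coordinates. No training user holds the values of $a_j^x$ on those coordinates. They are therefore independent of $\mathcal B$ and of the rest of $a_j^x$. Since $m\le d/20$, Lemma 5 gives $\Pr(a_j^x\in\mathcal S(\mathcal B))\le2\cdot8^{-d}$.

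Take a union bound over the $2^d$ sign vectors. For uniform $j$, the vector $f_j$ is wrong on fewer than $d/10$ settled coordinates with probability at least $0.97$. So it is wrong on at most $0.13d$ of them in expectation.

Put $h_{jl}(\omega)=\mathbb E[f_{jl}\mid\omega_{jl}=\omega]$. Since $\rho\le1/4$,
$$\frac{1-\rho}2\sum_{j,l}\big(h_{jl}(1)-h_{jl}(-1)\big)=\mathbb E\sum_{(j,l)\text{ settled}}f_{jl}\,\omega_{jl}\ge(0.75-0.26)\,rd . \tag{3}$$

*Step 2: the signs correlate with the users.* Let user $i$ have cluster $j_i$ and signs $x_{il}$. On the disputed coordinates of that cluster, define
$$\zeta_{il}=\frac{x_{il}-\omega_{j_il}}{\sqrt{1-\omega_{j_il}^2}},\qquad T_i=\sum_{l\text{ disputed}}f_{j_il}\,\zeta_{il}.$$
The function $h_{jl}$ is a polynomial. Differentiating the likelihood of the signs gives
$$h_{jl}'(\omega)=\mathbb E\Big[f_{jl}\sum_{i:\,j_i=j}\frac{x_{il}-\omega}{1-\omega^2}\ \Big|\ \omega_{jl}=\omega\Big].$$
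Multiply by $\sqrt{1-\omega^2}$ and integrate against the density of a disputed mean. With (3), this yields
$$\sum_i\mathbb ET_i=\frac\rho\pi\sum_{j,l}\big(h_{jl}(1)-h_{jl}(-1)\big)\ge\frac{rk}{13}. \tag{4}$$

*Step 3: privacy limits the correlation.* Define $T_i'$ like $T_i$, but compute the billboard after replacing user $i$ by an independent user. Given the population and $j_i$, the $\zeta_{il}$ are independent, have mean zero and variance one, and are independent of this billboard. Hence $\mathbb ET_i'=0$ and $\mathbb ET_i'^2=k/4$.

Both $|T_i|$ and $|T_i'|$ are at most $Z_i=\sum_l|\zeta_{il}|$, and $\mathbb EZ_i\le k/4$. Condition on the population, all users and both data sets. Then $T_i$ and $T_i'$ are $(\varepsilon,\delta)$-close. Integrating the tails of their positive and negative parts gives
$$\mathbb ET_i\le\mathbb ET_i'+(e^\varepsilon-1)\,\mathbb E|T_i'|+2\delta\,\mathbb EZ_i\le\varepsilon\sqrt k+\frac{\delta k}2\le\frac32\varepsilon\sqrt k .$$
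Comparing with (4) gives $t\ge r\sqrt k/(20\varepsilon)$. ∎

## D Alg. and Proof of Theorem 3 (Polynomial Time)

Let $\ell=C\log(dt/\sigma\delta)$. "With high probability" means failure probability $e^{-\Omega(\ell)}$, which absorbs all union bounds below. Each user splits their samples into $O(\ell)$ batches of size $n_0=\Omega(m/\ell)$.

Suppose $\|\hat\theta-\theta\|\le\rho$ and $\sigma\le\rho$. From a fresh batch, form
$$Y=\hat\theta+n_0^{-1}X^\top(y-X\hat\theta)=\theta+G. \tag{5}$$
Then $\mathbb EG=0$ and $\mathbb EGG^\top\preceq(3\rho^2/n_0)I$. By Bernstein's inequality, any fixed unit vector $v$ satisfies $|\langle v,G\rangle|\le\nu:=C\rho\sqrt{\ell/n_0}$ with high probability.

### D.1 The Decoder

A family $(I_a,V_a)_{a\le N}$ *covers $\theta$ with error $\eta$ and $K$ exceptions* if some set $\mathcal G$ of buckets has two properties:

- $\sum_{a\in\mathcal G}\operatorname{dist}(\theta_{I_a},V_a)^2\le\eta^2$;
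- all but $K$ coordinates lie in more buckets of $\mathcal G$ than buckets outside $\mathcal G$.

**Lemma 6.** *Suppose such a family has $\dim V_a\le R$, and $\|\theta\|\le1$. Given $\eta$ and $m\ge\widetilde O(NR+K)$ samples, a polynomial-time decoder achieves error $4\max(\eta,\sigma)$ with high probability.*

*Proof.* Start from $\hat\theta=0$ and $\rho=1$. While $\rho\ge4\max(\eta,\sigma)$, form $Y$ by (5). Let $Z_l$ be the median, over buckets containing $l$, of coordinate $l$ of the projection of $Y_{I_a}$ onto $V_a$. (Put $Z_l=0$ if there is no such bucket.) Set $\hat\theta_l$ to the point of $[Y_l-\nu,Y_l+\nu]$ nearest to $Z_l$.

This interval contains $\theta_l$, so $|\hat\theta_l-\theta_l|\le\min(2\nu,|Z_l-\theta_l|)$. On a nonexceptional coordinate, the median lies between two values from buckets in $\mathcal G$. The projection in bucket $a$ has squared error at most $\operatorname{dist}(\theta_{I_a},V_a)^2+R\nu^2$. Hence
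$$\|\hat\theta-\theta\|^2\le\eta^2+(NR+4K)\nu^2\le\rho^2/4 .$$
Halve $\rho$ and repeat. ∎

### D.2 A Non-Private Subroutine

**Lemma 7.** *Under Assumption 1, with $m\ge\widetilde O(\mu^2r^2k)$, a polynomial-time algorithm uses $t_0=\widetilde O(\mu dr/m)$ users and outputs $\widetilde O(\mu rk)$ buckets with subspaces of dimension less than $4r$. With high probability, they cover an independent user with error $\sigma$ and $O(\mu rk)$ exceptions.*

*Proof.* We run $O(\ell)$ rounds, each with $t_1=\widetilde O(\mu dr/m)$ fresh users. Suppose they can compute estimates with error at most $\rho$, where $\rho\ge4\sigma$. Initially the zero estimate serves, with $\rho=\max(1,4\sigma)$. We construct a cover with error $\rho/8$. By Lemma 6, the next round can use $\max(\rho/2,4\sigma)$, and the lemma follows by induction.

Each user forms $Y_i=\theta_i+G_i$ by (5). Draw $N'=\lceil C\ell/p'\rceil$ buckets at rate $p'=1/(400\mu rk)$. For a bucket $I$, put $\tau_I^2=C\ell\nu^2(t_1+|I|)$. The matrix Chernoff inequality gives, with high probability,
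$$\sum_iw_iw_i^\top\succeq\frac{t_1}2I_r,\qquad\|G_I\|\le\frac{\tau_I}2 .$$
Here $G_I$ has columns $(G_i)_I$, and the second bound is obtained by truncating them at norm $\nu\sqrt{|I|}$. By Markov's inequality, we may fix data for which the second bound holds for $99\%$ of buckets.

Consider the matrix with columns $(Y_i)_I$. While it has $h\ge4r$ singular values above $\tau_I$, let $H$ be the matrix of the corresponding right singular vectors. Delete one column, choosing $i$ with probability $\|H_i\|^2/h$, where $H_i$ is row $i$ of $H$. At termination, let $V$ be the span of the left singular vectors above $\tau_I$.

The clean columns form a matrix of rank at most $r$ plus noise of norm at most $\tau_I/2$. So the clean rows of $H$ form a matrix of rank at most $r$ plus a matrix of norm at most $1/2$. Its singular values are at most one, and its squared Frobenius norm is thus at most $r+h/4\le h/2$. Each deletion therefore hits a dirty user with probability at least $1/2$.

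The expected number of dirty or deleted users is then at most $3t_1kp'$. With probability at least $0.95$ over the bucket and the deletions, the noise bound holds and this number is at most $t_1/(4\mu r)$. In that case the surviving clean users satisfy $\sum w_iw_i^\top\succeq(t_1/4)I_r$. Their parameters, projected onto $V^\perp$, form a matrix of norm at most $3\tau_I/2$. Thus
$$\|P_{V^\perp}U_I\|^2\le9\tau_I^2/t_1 .$$

An independent user is clean with probability at least $1-kp'$. So $\operatorname{dist}(\theta_I,V)^2\le9\mu r\tau_I^2/t_1$ with probability at least $0.9$. Also $\sum_a|I_a|=O(\ell d)$ with high probability. Lemma 1 gives a cover with $2/p'$ exceptions and squared error
$$\sum_a\frac{9\mu r\tau_{I_a}^2}{t_1}=\rho^2\cdot\widetilde O\Big(\frac{\mu^2r^2k}m+\frac{\mu rd}{mt_1}\Big)\le\frac{\rho^2}{64}. \qquad∎$$

### D.3 The Stable Covariance

For positive definite matrices, put $\mathsf d(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_F$. This is a metric with geodesics $M_u=M^{1/2}e^{uH}M^{1/2}$. Along them, $\frac12\|\log M_u\|_F^2$ has second derivative at least $\|H\|_F^2$ (Bhatia, 2007, Chapter 6).

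**Lemma 8.** *Let $M$ solve (1), let $R=\gamma n$, and suppose $R\max_i\|x_i\|^2\le e^\ell$. Then:*

*(a) $I\preceq M\preceq e^\ell I$, and at most $R$ eigenvalues of $M$ exceed $e$.*

*(b) In any subspace of dimension at most $r$, at most $2r\ell/\gamma$ of the points have $x_i^\top M^{-1}x_i\ge1$.*

*(c) If $M'$ solves (1) for points $x_i'$, then $\mathsf d(M,M')\le2\gamma\sum_i\min(1,\|x_i-x_i'\|)$.*

*Proof.* Along a geodesic, $x^\top M_u^{-1}x$ is a nonnegative combination of exponentials in $u$. So each term of the sum in (1) is convex, and the objective is $1$-strongly geodesically convex. Put $\phi(v)=vv^\top/(1+\|v\|^2)$. Setting the derivative in every direction $H$ to zero gives
$$\log M=\gamma\sum_i\phi(M^{-1/2}x_i). \tag{6}$$

Thus $\log M\succeq0$ and $\operatorname{tr}\log M\le R$. The top eigenvalue $\lambda$ of $\log M$ satisfies $\lambda\le Re^{-\lambda}\max_i\|x_i\|^2$, so $\lambda\le\ell$. This proves (a).

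For (b), let $\Pi$ project onto the image of the subspace under $M^{-1/2}$. By (6), each point in question contributes at least $\gamma/2$ to $\operatorname{tr}(\Pi\log M)$, which is at most $r\ell$.

For (c), strong convexity bounds $\mathsf d(M,M')$ by the norm of the gradient of the second objective at $M$. By (6), that gradient is $\gamma\sum_i[\phi(M^{-1/2}x_i)-\phi(M^{-1/2}x_i')]$. In Frobenius norm, $\phi$ is bounded by one and is $2$-Lipschitz. Since $M\succeq I$, the claim follows. ∎

Riemannian gradient descent computes $M$ to within distance $\gamma$ in polynomial time (Zhang and Sra, 2016). This changes only constants below.

### D.4 The Private Algorithm

By Lemma 9, it again suffices to achieve $(C,C\delta)$-privacy. Use $\alpha,p,N,s$ from Appendices A and B, and set
$$R=\lceil2r\ell/\alpha\rceil,\qquad n=\lceil Cs^2R^{3/2}\sqrt N\rceil,\qquad\gamma=R/n,\qquad\xi=8n\sigma .$$
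For lists $E,E'$ of $n$ vectors, put $\Delta(E,E')=\sum_i\min(1,\|E_i-E_i'\|/\xi)$.

**Algorithm 3.**

1. Form $2s$ helper groups of $t_0$ users and one main group of $n$ users. Run Lemma 7 on each helper group.
2. For each helper group $h$, decode all main users by Lemma 6. Project the estimates onto the unit ball, obtaining a list $E^h$.
3. Let $g$ be the largest $j\in[s]$ such that some $s+j$ lists have $\Delta$-diameter at most $s+1-j$. Put $g=0$ if there is none. If $g+\mathrm{Lap}(1)<s/2$, stop. Otherwise choose a list $E$ from a witnessing set, or any list if $g=0$.
4. For each bucket $I$, solve (1) with $x_i=(E_i)_I/\xi$. Release the span of $9R$ independent samples from $N(0,M)$.

Step 3 inspects $2^{2s}=\mathrm{poly}(1/\delta)$ sets, so the running time is polynomial in $d$, $t$, $1/\delta$ and $\log(1/\sigma)$. The algorithm uses $2st_0+n=\widetilde O(\mu dr/m+r^{3/2}\sqrt k)$ users.

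**Privacy.** Fix the buckets and the coins of Steps 1 and 2. Replacing a helper user changes one list. Replacing a main user changes one entry in each list, and so changes each distance by at most one. In both cases $g$ changes by at most one.

If $g\ge2$, the witnessing sets for two neighboring inputs share a helper group whose users are unchanged. The two chosen lists are then at distance at most $2s+1$.

View all samples in Step 4 as one Gaussian vector with block-diagonal covariance. By Lemma 8(c), the two covariances are at distance at most
$$\sqrt{9RN}\cdot2\gamma(2s+1)\le c/s .$$
Lemmas 12 and 11 give $(2,C\delta)$-privacy.

**Accuracy.** With high probability, every estimate in Step 2 has error at most $4\sigma$. Every list is then within $\Delta$-distance $1/2$ of the true list. So $g=s$, and the test passes except with probability $\alpha$.

Fix a bucket $I$, and put $x=\theta_I/\xi$ for the new user. Let $M^*$ solve (1) for the true vectors, with one main user replaced by the new user. By exchangeability and Lemma 8(b),
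$$\Pr\big(\text{the new user is clean and }x^\top(M^*)^{-1}x\ge1\big)\le2r\ell/R\le\alpha .$$
By Lemma 8(c), $\mathsf d(M,M^*)\le3\gamma\le1$. So $v=M^{-1/2}x$ has $\|v\|\le2$, except with probability $4\alpha$ in total.

Write the samples as the columns of $M^{1/2}Z$, with $Z$ standard Gaussian. Split $Z$ and $v$ into parts $Z_1,v_1$ in the eigenspaces of $M$ above $e$, and remaining parts $Z_2,v_2$. The matrix $Z_1$ has at most $R$ rows and has $9R$ columns. With high probability its least singular value is at least $\sqrt R$, and $\|Z_2\|\le\sqrt{|I|}+4\sqrt R$.

Choose $u$ with $Z_1u=v_1$ and $\|u\|\le2/\sqrt R$. Then
$$\operatorname{dist}(x,V)\le\|M^{1/2}(v-Zu)\|\le\sqrt e\,\|v_2-Z_2u\|\le C\sqrt{|I|}.$$

Call a bucket good if $\operatorname{dist}(\theta_I,V)\le C\xi\sqrt{|I|}$. It is bad with total probability at most $5\alpha$. As in Lemma 2, Markov's inequality and Lemma 1 show that, except with probability $52\alpha$, the billboard covers $\theta$ with $O(k)$ exceptions and squared error
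$$C\xi^2\sum_a|I_a|=\widetilde O(\sigma^2n^2d)=\widetilde O(\sigma^2dr^3k).$$
Lemma 6 completes the proof of Theorem 3. ∎

## E Useful Lemmas

**Lemma 9** (Dwork and Roth, 2014; Balle et al., 2018)**.**

- *Composition.* Products of $N$ pairs of $(\varepsilon_0,\delta_0)$-close distributions are $(\varepsilon_1,N\delta_0+\delta)$-close, where $\varepsilon_1=C\varepsilon_0\sqrt{N\log(2/\delta)}$, provided $\varepsilon_1\le1$.
- *Groups.* The ends of a chain of $j$ steps, each $(\varepsilon_0,\delta_0)$-close, are $(j\varepsilon_0,je^{j\varepsilon_0}\delta_0)$-close.
- *Subsampling.* Running an $(\varepsilon_0,\delta_0)$-private algorithm on a uniformly random $\eta$ fraction of the users is $(\eta(e^{\varepsilon_0}-1),\eta\delta_0)$-private.

**Lemma 10** (a form of the large margin mechanism)**.** *Let integer scores $Q$ be bounded above and have sensitivity one. Let $\Gamma$ be the gap between the largest and the $(J+1)$-st largest score, or $\infty$ if there are at most $J$ candidates. Let $\lambda\ge C\log(J/\delta_0)/\varepsilon_0$ with $\varepsilon_0\le1$. Return a fixed default if $\Gamma+\mathrm{Lap}(2/\varepsilon_0)<\lambda/2$. Otherwise sample from the top $J$ candidates with probability proportional to $e^{\varepsilon_0Q}$.*

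*This is $(3\varepsilon_0,C\delta_0)$-private. If $\Gamma\ge\lambda$, the output has $Q>\max Q-\lambda$ with probability $1-2\delta_0$.*

*Proof.* The gap has sensitivity two, so the test is $\varepsilon_0$-private. If $\Gamma<\lambda/4$, both neighboring inputs pass with probability at most $\delta_0$. Otherwise, candidates that appear in only one of the two top lists have total probability at most $Je^{-\varepsilon_0(\lambda/4-4)}\le\delta_0$. Conditioned on the common candidates, the two laws agree within a factor $e^{2\varepsilon_0}$. The last claim follows from the Laplace tail and from $Je^{-\varepsilon_0\lambda}\le\delta_0$. ∎

**Lemma 11** (propose-test-release)**.** *Let $s\ge C\log(1/\delta)$. Suppose the values $g,g'$ of an integer statistic on two inputs differ by at most one. Suppose a release is $(1,2\delta)$-close on these inputs whenever $g\ge2$. Making the release only if the statistic plus $\mathrm{Lap}(1)$ is at least $s/2$ gives $(2,C\delta)$-close outputs.*

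*Proof.* If $g\ge2$, compose the test with the release. Otherwise both inputs pass with probability at most $e^{2-s/2}\le\delta$. ∎

**Lemma 12.** *If $\mathsf d(M,M')\le c/\log(2/\delta)$, then $N(0,M)$ and $N(0,M')$ are $(1,\delta)$-close.*

*Proof.* Let $e^{h_j}$ be the eigenvalues of $M^{-1/2}M'M^{-1/2}$, so that $\|h\|=\mathsf d(M,M')$. Under $N(0,M)$, the log-likelihood ratio is $\frac12\sum_j\big(h_j+(e^{-h_j}-1)Z_j^2\big)$, with independent standard normal $Z_j$. Its mean is at most $C\|h\|^2$. By Bernstein's inequality, it exceeds its mean by $C\|h\|\log(2/\delta)$ with probability at most $\delta$. The other direction is symmetric. ∎
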